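# Tracking in Nested Bandits: A Switch Only Costs Its Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested bandit problem, the learner's alternatives are organized in a hierarchy of similarity classes, and the regret against a fixed alternative is controlled by an effective number of alternatives $n_{\rm eff}$. We ask what happens when the benchmark moves. Standard tracking bounds charge every switch for the whole catalogue, even when only a minor attribute changes. We show that, against any loss sequence fixed in advance, a switch costs only the effective size of the smallest class containing both of its endpoints. If $P$ is the sum of these prices, a single policy has regret $\tilde O(\sqrt{(n_{\rm eff}+P)T})$ against every benchmark, for any fixed number of attributes. This rate is optimal on symmetric structures, and it is new even for ordinary bandits with grouped arms. It is also unattainable against an adaptive adversary, who can make each switch cost as much as all the classes of its level combined.

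## 1. Introduction

A commuter can travel with any of $k$ bus companies, each of which runs a red line and a blue line. In hindsight, the best plan over $T$ days is to stay with one company and to change lines $\Gamma$ times, say because of roadworks. A commuter who knew the right company could follow this plan with regret about $\sqrt{\Gamma T}$. If the plan involved no changes, finding the company would cost about $\sqrt{kT}$.

When both difficulties are present, the available guarantees multiply them and give $\sqrt{k\Gamma T}$. Each change of color is thus charged for $2k-2$ buses that the plan never uses. This is a dynamic form of the red bus / blue bus paradox, which led Martin, Mertikopoulos, Rahier and Zenati [13] to introduce nested bandits. Their benchmark never moves, so their results leave the following question open:

*When the benchmark switches inside a class, must the learner pay again for the alternatives outside that class?*

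**Our contributions.** The answer depends on whether nature can react to the learner.

1. If the losses are fixed in advance, a switch inside a class $S$ costs only the effective size $n_{\rm eff}(S)$ of that class (Theorem 1). The policy needs no information about the benchmark. The commuter's regret drops to $\tilde O(\sqrt{(k+\Gamma)T})$.
2. This price is optimal on symmetric structures. If nature is adaptive, it must be multiplied by the number of classes at the level of $S$ (Theorem 2).

For $k=\Gamma=\lfloor\sqrt{T/2}\rfloor$, the commuter's minimax regret is therefore $\tilde\Theta(T^{3/4})$ in the first case and $\Theta(T)$ in the second.

The second result rules out any analysis that would remain valid against adaptive adversaries, as the usual analyses of exponential weights and regularized leaders do. We instead build a procedure that safely recovers a small fraction of the regret of any given baseline. We then stack copies of it, giving them geometrically increasing shares of the rounds.

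**Related work.** For a fixed benchmark, Martin et al. [13] obtain $O(\sqrt{n_{\rm eff}T\log n})$, and Eldowa et al. [8] remove the logarithm. For $n$ unstructured arms and $\Gamma\ge1$ switches, EXP3.S [2] attains $\tilde O(\sqrt{n\Gamma T})$. An unknown $\Gamma$ against an oblivious adversary is treated by Zhang [16], and we claim nothing new in the unstructured case. Running one tracker per company under Corral [1] again gives $\sqrt{k\Gamma T}$.

The closest class-based work is that of Levy, Touitou and Rosenberg [11]. They study piecewise-stationary stochastic arms and measure difficulty by the changes of the means in *all* classes, weighted by class size. In our setting every loss may change in every round, and only the benchmark's moves are counted.

Several ingredients have precedents:

- Paying for exploration with negative regret against an oblivious adversary is the central idea of Qian and Wei [14].
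- Randomly launched tests at several time scales appear in [4, 15], and blockwise selection among base algorithms in [7].
- Multiplicative updates relative to a baseline go back to [9], and fixed share to [10].
- Our stacking step is a form of online boosting [5, 6] in which each layer learns only from rounds that it actually plays.
- The adaptive lower bound withdraws an arm's advantage once the learner could detect it, as in [3, 12, 14].

## 2. The model

### 2.1. Classes and costs

We use the model of [13]. A set $\mathcal A$ of $n\ge2$ alternatives carries successively finer partitions $\mathcal S_0=\{\mathcal A\},\mathcal S_1,\dots,\mathcal S_L$, the last consisting of singletons. Their members, labelled by level, are called *classes* and form a tree. We write $S'\prec S$ if $S'$ is a proper descendant of $S$.

Each non-root class has a known range $R_S\ge0$, with $\sum_{S\ni a}R_S\le1$ for all $a$. In round $t$ it receives an increment $r_{S,t}\in[0,R_S]$, and alternative $a$ costs
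$$c_t(a)=\sum_{S\ni a}r_{S,t}.$$

### 2.2. The price of a switch

The *effective size* of $S\in\mathcal S_\ell$ is defined by
$$\sqrt{n_{\rm eff}(S)}=\sum_{j>\ell}\Big(\sum_{S'\in\mathcal S_j,\ S'\prec S}R_{S'}^2\Big)^{1/2}.$$
At the root this is the quantity $n_{\rm eff}$ of [13], and at a leaf it is zero. Let $a\vee a'$ be the deepest class containing both $a$ and $a'$. The *path length* of a benchmark $u=(u_1,\dots,u_T)\in\mathcal A^T$ is
$$P(u)=\sum_{t=2}^T n_{\rm eff}(u_{t-1}\vee u_t).$$

**Example 1.** Give the leaves range $1$ and all other classes range $0$. This is the ordinary adversarial bandit, with no restriction on its losses in $[0,1]$. A switch from $a$ to $a'\ne a$ then has price $|a\vee a'|$.

### 2.3. Sequence of events

The horizon $T$ is known. In each round, the learner picks $a_t$, pays $c_t(a_t)$, and observes $r_{S,t}$ for all $S\ni a_t$. The regret against $u$ is
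$$\mathrm{Reg}_u(T)=\sum_{t=1}^T\,[c_t(a_t)-c_t(u_t)].$$
Nature is *oblivious* if all increments are fixed in advance, and *adaptive* if those of round $t$ may depend on $a_1,\dots,a_{t-1}$. The benchmark is fixed in advance in both cases. Unless stated otherwise, nature is oblivious.

Throughout, $\lambda=\log(16nLT)$, and $O(\cdot)$ hides absolute constants. "With high probability" means with probability at least $1-e^{-C\lambda}$, where any constant $C$ can be obtained by enlarging the hidden constants.

## 3. The nested tracking algorithm

### 3.1. Trackers

We view a policy as a deterministic function of a random seed and its inputs. It can therefore be asked for a recommendation without changing its state. It advances only when we play its recommendation and *feed* it the feedback.

For a pseudometric $d$, write $P_d(u)=\sum_t d(u_{t-1},u_t)$. Passing to a subsequence of rounds cannot increase $P_d$.

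**Definition.** Let $d$ be a pseudometric on $G\subseteq\mathcal A$ with $d\le\kappa$. The set $G$ is *$(\kappa,d)$-trackable* if, for each $\varepsilon>0$, there is a policy on $G$ with the following property. For every fixed sequence of $\tau\le T$ rounds and every $u\in G^\tau$,
$$\mathrm{Reg}_u(\tau)\le\varepsilon\tau+\frac{\kappa+P_d(u)}{\varepsilon}\qquad\text{with probability at least }1-\frac1{16T^2}.\tag{1}$$
This policy, a *tracker with accuracy $\varepsilon$*, knows $T$ but not $\tau$.

We say that $G$ has *spread* $H$ if playing $a\in G$ reveals a number $\bar c_t(a)\in[0,H]$ such that $c_t-\bar c_t$ is constant on $G$. For a class, $\bar c_t(a)$ is the sum of the increments below it. This is our only use of the nested feedback.

Our basic task is to merge trackers. Let $G$ have spread $H>0$ and be partitioned into sets $G_1,\dots,G_k$, where $G_i$ is $(\kappa_i,d_i)$-trackable. Put
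$$\kappa=\sum_{i=1}^k(\kappa_i+H^2),\qquad d(a,a')=\begin{cases}d_i(a,a')&\text{if }a,a'\in G_i,\\ \kappa&\text{if $a,a'$ lie in different parts.}\end{cases}\tag{2}$$

In §§3.2–3.4 we replace $c_t$ by $\bar c_t/H$, which divides $\kappa_i$ and $d_i$ by $H^2$. Thus $H=1$, and the cost $c_t(a_t)\in[0,1]$ is observed. We also fix a power of two $\varepsilon\in[1/T,1/32]$. A *baseline* is a fixed sequence $b_t\in G$, with $b_t$ revealed at the start of round $t$.

### 3.2. Trials

A *trial* tests a part $G_i$ against the baseline. It must be cheap when $G_i$ is bad, so it has to play $G_i$ with a varying probability. However, (1) applies only if the tracker's rounds are chosen independently of its behavior. We reconcile these requirements by restarting the tracker whenever its feeding rate changes.

Fix $h\ge\max\{1,\kappa_i\}$ and set $\theta=200\lambda h/\varepsilon$.

> **Trial.** Start at rung $x=\varepsilon$.
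>
> 1. To begin a *stage*, set $y=x$ and start a fresh tracker for $G_i$ with accuracy $\varepsilon/x$.
> 2. In each round, let $\hat a_t$ be its recommendation and draw $U_t$ uniformly from $[0,1]$.
>    - If $U_t\le y$, play $\hat a_t$ and set $\xi_t=-c_t(\hat a_t)$. Feed the tracker only if $U_t\le x/16$.
>    - If $y<U_t\le2y$, play $b_t$ and set $\xi_t=c_t(b_t)$.
>    - Otherwise, play $b_t$ and set $\xi_t=0$.
> 3. Update $y\leftarrow y+(\xi_t+24\varepsilon)/\theta$.
> 4. If $y\ge4x$, end the stage and double $x$ (a *promotion*). If $y\le x/16$, end the stage and halve $x$ (a *demotion*).
> 5. The trial *succeeds* if $x$ reaches $1/4$, and is *abandoned* instead of being demoted from rung $\varepsilon$. After either event it plays $b_t$, with $\xi_t=0$.

**Proposition 1.** *A trial has the following properties.*

*(a) The conditional mean of $\xi_t$ equals that of $c_t(b_t)-c_t(a_t)$.*

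*(b) After any number $s$ of rounds, $\ \sum_t\xi_t\ge\frac\theta2\mathbf 1\{\text{success}\}-24\varepsilon s-3\varepsilon\theta$.*

*(c) Suppose that each round of an interval $B$ is given to the trial independently with probability $p$. Suppose also that some sequence $u\in G_i^B$ satisfies $P_{d_i}(u)\le h$ and*
$$\sum_{t\in B}[c_t(b_t)-c_t(u_t)-\varepsilon]\ge4\lambda\theta/p.$$
*Then the trial succeeds with probability at least $1/2$.*

### 3.3. The improver

The *improver* learns which parts produce successful trials. This knowledge survives a switch inside a part, which is why such switches are cheap.

Let $h_i$ be the least power of two that is at least $\max\{\kappa_i+1,\kappa/n\}$. These numbers take $O(\lambda)$ values, and $\sum_ih_i\le4\kappa$. For each value $h$, put
$$I_h=\{i:h_i=h\},\qquad k_h=|I_h|,\qquad\theta_h=200\lambda h/\varepsilon.$$
A *type* is a triple $(h,\nu,\omega)$, where $\nu$ and $\omega$ are powers of two with $1\le\nu\le k_h$ and $\nu\theta_h\le\omega\le T$. Fix an upper bound $M=\Theta(\lambda^3)$ on the number of types.

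> **Improver.** Each type has $2\nu$ *slots* and a distribution $q$ on $I_h$, initially uniform. Each round is independently assigned to at most one slot, a slot of type $(h,\nu,\omega)$ being chosen with probability $1/(2\nu M)$. In unassigned rounds, play $b_t$.
>
> Each type divides time into consecutive blocks of length $\omega$, and does the following in each block.
>
> 1. Assign a uniformly random $\nu$-subset of $I_h$ to its $\nu$ *exploring* slots.
> 2. Assign independent draws from $q$ to its $\nu$ *exploiting* slots.
> 3. In each slot, run a fresh trial of the assigned part, with parameter $h$.
> 4. At the end of the block, let $Z_i$ indicate that $i$ succeeded in an exploring slot. Put $Y=\sum_iq_iZ_i$ and update
> $$q_i\leftarrow\Big(1-\frac1{2T}\Big)\frac{q_i(1+Z_i)}{1+Y}+\frac1{2Tk_h}.$$

**Proposition 2.** *For every fixed sequence of $\tau\le T$ rounds, every baseline and every $u\in G^\tau$, the improver satisfies with high probability*
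$$\sum_t[c_t(a_t)-c_t(u_t)]\le(1-\gamma)\sum_t[c_t(b_t)-c_t(u_t)]+\mathcal E,\tag{3}$$
*where $\gamma=(48^2\lambda^2M)^{-1}$ and $\mathcal E=O(\lambda^5)\big(\varepsilon\tau+(\kappa+P_d(u))/\varepsilon\big)$.*

### 3.4. Stacking

Take $J=\lceil\lambda/\gamma\rceil$ independent copies of a procedure satisfying (3), called *layers*. Set $p_0=(1-\gamma)^J$ and $p_j=\gamma(1-\gamma)^{J-j}$ for $1\le j\le J$. These numbers sum to one.

> **Stack.** In round $t$, let $a^0_t$ be a fixed element of $G$. For $j=1,\dots,J$, let $a_t^j$ be the recommendation of layer $j$ given the baseline $a_t^{j-1}$. Draw $j_t\sim p$ independently, play $a_t^{j_t}$, and advance only that layer.

**Proposition 3.** *Suppose that $1/\gamma\le\lambda^{O(1)}$, and that $\mathcal E\ge\sqrt{\lambda\tau}$ is a nondecreasing function of $\tau$ and $P_d(u)$. If (3) holds with high probability, the stack has regret $O(J^2\mathcal E)$ with high probability. If (3) holds in expectation, the same bound holds in expectation.*

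Stacking the improver produces a tracker for $G$. The full algorithm repeats this construction from the leaves to the root. One further stack at the root removes the need to tune $\varepsilon$ (Appendix C.4).

## 4. Analysis and results

Our main guarantee is the following.

**Theorem 1.** *For every similarity structure, ranges and horizon, there is a policy such that, for every oblivious loss sequence and every $u\in\mathcal A^T$,*
$$\mathbb E[\mathrm{Reg}_u(T)]\le\Lambda\sqrt{\big(n_{\rm eff}+P(u)\big)\,T},\qquad\Lambda=\min\Big\{\lambda^{CL},\ Le^{C\sqrt{\lambda\log\lambda}}\Big\},$$
*where $C$ is an absolute constant.*

The factor $\Lambda$ is polylogarithmic for a fixed number of attributes, and at most $L\,(nLT)^{o(1)}$ in general.

For the converse, call a structure *symmetric* if ranges and numbers of children depend only on the level, and every non-leaf class has at least two children. Write $n_\ell=|\mathcal S_\ell|$, and let $e_\ell$ be the effective size of a class of level $\ell$. Let $\mathcal U_{\ell,\Gamma}$ consist of the benchmarks that stay in some class of level $\ell$ and switch fewer than $\Gamma$ times. These satisfy $P(u)\le\Gamma e_\ell$.

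**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every symmetric structure, all $0\le\ell<L$, $\Gamma\ge1$ and $T\ge n\Gamma$, and every policy.*

*(a) For some oblivious loss sequence and some $u\in\mathcal U_{\ell,\Gamma}$,*
$$\mathbb E[\mathrm{Reg}_u(T)]\ge\frac cL\sqrt{(n_{\rm eff}+\Gamma e_\ell)\,T}.$$

*(b) For some adaptive nature and some $u\in\mathcal U_{\ell,\Gamma}$,*
$$\mathbb E[\mathrm{Reg}_u(T)]\ge\frac cL\sqrt{n_\ell\,\Gamma e_\ell\,T}.$$

Consider, for instance, an ordinary bandit with $k$ groups of $m$ arms. Against a benchmark with $\Gamma_0$ switches between groups and $\Gamma_1$ switches within groups, Theorem 1 gives
$$\tilde O\Big(\sqrt{\big(km(1+\Gamma_0)+m\Gamma_1\big)T}\Big).$$
Small ranges lower the price further. If every non-leaf class has $m$ children and ranges shrink by a factor $m$ per level, then $e_\ell=\Theta(m^{-2\ell}n_{\rm eff})$. A switch inside a class of level $\ell$ then counts as $\Theta(m^{-2\ell})$ of a full switch.

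The hierarchy can also be supplied by the learner.

**Corollary 1.** *For the ordinary adversarial bandit with arms $1,\dots,n$ and oblivious losses, there is a policy whose expected regret against every $u$ is at most*
$$(nT)^{o(1)}\sqrt{\Big(n+\sum_t|u_t-u_{t-1}|\Big)T}.$$

**Proof outline of Theorem 1.** If the baseline has large regret against $u$, then $u$ beats it on many dyadic blocks in which it moves little. Trials succeed on these blocks, and the improver has to relearn where to run them only when $u$ changes part. Its successes recover a fraction $\gamma$ of the baseline's regret.

In the stack, each layer reduces the regret by a factor $1-\gamma$ and is played $1/(1-\gamma)$ times as often as its predecessor. The regret actually incurred therefore grows by only $O(\mathcal E)$ from one layer to the next, while the first layer is almost never played. This yields the following merging principle.

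**Proposition 4.** *In the setting of (2), $G$ is $(K\kappa,Kd)$-trackable, where $K=O(\lambda^{34})$.*

The prices $d_i$ inside the parts are multiplied by $K$ and not by the number of parts. Theorem 1 follows by iterating this statement. The details are in Appendices A–C, and Theorem 2 is proved in Appendix D.

## 5. Concluding remarks

The algorithm is explicit, but its logarithmic exponents are far too large for practical use. We do not know whether $\Lambda$ can be made polynomial in both $L$ and $\log(nT)$. Our lower bounds concern symmetric structures only.

## Appendix A. Auxiliary results

We write $\mathbb E_t$ for expectation conditional on the past.

**Lemma A.1.** *Let $(X_t)$ be adapted with $|X_t|\le1$, and let $\beta\in(0,1]$ and $z>0$. With probability at least $1-e^{-z}$, for all $s$,*
$$\sum_{t\le s}(X_t-\mathbb E_tX_t)\le\beta\sum_{t\le s}\mathbb E_tX_t^2+z/\beta.$$

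*Proof.* We have $\mathbb E_te^{\beta X_t}\le\exp(\beta\mathbb E_tX_t+\beta^2\mathbb E_tX_t^2)$. Apply Ville's inequality to the resulting supermartingale. ∎

For $X_t\in[0,1]$, this standard bound gives $\sum X_t\le2\sum\mathbb E_tX_t+z$ and $\sum X_t\ge\frac12\sum\mathbb E_tX_t-2z$, each with probability at least $1-e^{-z}$.

A *dyadic block* is a set of the form $\{j2^i+1,\dots,(j+1)2^i\}$. Every interval in $\{1,\dots,T\}$ is a disjoint union of at most $2\log_2(2T)\le3\lambda$ dyadic blocks. Write $g(B)=\sum_{t\in B}g_t$.

**Lemma A.2.** *Let $g_t\le1$ on an interval $I\subseteq\{1,\dots,T\}$. Let $\Theta\ge1$, and let $k\ge1$ be an integer. There are disjoint dyadic blocks $B\subseteq I$ and powers of two $1\le\nu_B\le k$ such that*
$$g(B)\ge\nu_B\Theta\qquad\text{and}\qquad g(I)\le6\lambda\Theta\Big(1+\sum_B\nu_B\Big).$$

*Proof.* Scan $I$ from the left, closing a piece as soon as its sum reaches $3\lambda\Theta k$. Every piece has sum less than $3\lambda\Theta(k+1)$. Only the last piece can have sum less than $3\lambda\Theta$, and in that case we discard it.

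Each remaining piece has its sum in $[3\lambda\Theta\nu,6\lambda\Theta\nu)$ for a power of two $1\le\nu\le k$. One of its at most $3\lambda$ dyadic blocks has sum at least $\nu\Theta$. Select that block. ∎

## Appendix B. Properties of a trial

*Proof of Proposition 1.* Put $\eta=1/\theta\le\varepsilon/(200\lambda)$ and $g_t=c_t(b_t)-c_t(\hat a_t)$. Let $y_t$ and $y_t^+$ be the values of $y$ before and after step 3. While the trial is active,
$$\varepsilon/16\le x/16<y_t<4x\le1/2,\qquad 0<y_t^+\le5x.$$
In particular, step 2 is well defined.

**Part (a).** Both conditional means equal $y_tg_t$ while the trial is active, and zero afterwards. We also record that $\mathbb E_t\xi_t^2\le2y_t$.

**Part (b).** Over a stage at rung $x$, we have $\eta\sum_t(\xi_t+24\varepsilon)=y_{\rm end}-x$. This is at least $3x$ for a promotion, and at least $-x$ in all cases.

Pair each demotion from rung $2x$ with the latest preceding promotion from rung $x$. Each pair contributes at least $3x-2x\ge0$. If the current rung is $x$, the unpaired promotions are from $\varepsilon,2\varepsilon,\dots,x/2$, and they contribute at least $3(x-\varepsilon)$. At most one stage remains, either unfinished or abandoned, and it contributes at least $-x$. The total is at least $2x-3\varepsilon$. Since $x=1/4$ upon success, (b) follows.

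**Part (c).** Apply Lemma A.1 with $\beta=\varepsilon$. With probability at least $1-e^{-\lambda}$, the rounds given to the trial satisfy
$$\sum_t[c_t(b_t)-c_t(u_t)]\ge4\lambda\theta-\lambda/\varepsilon\ge3\lambda\theta.\tag{4}$$
Condition on such a set of rounds. All sums below are restricted to it.

*Step 1: the tracker.* Condition on the past at the start of a stage at rung $x$. Put $\alpha=\varepsilon/x\le1$, $\mu=x/16$ and $f_t=c_t(\hat a_t)-c_t(u_t)$.

Imagine that this stage's tracker is fed on all subsequent rounds with $U_t\le\mu$, even after the stage ends. This set of rounds is independent of its seed. By (1) and a union bound, except with probability $1/(16T)$, its regret on its first $s'$ fed rounds is at most $\alpha s'+2h/\alpha$ for every $s'$.

Suppose that $s'$ of the first $s$ rounds are fed. By Lemma A.1, except with probability $2e^{-\lambda}$, we have for all $s$
$$s'\le2\mu s+\lambda,\qquad\mu\sum f_t\le\sum_{\rm fed}f_t+\alpha\mu s+\lambda/\alpha.$$
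Since $\alpha\mu=\varepsilon/16$, a stage lasting $s$ rounds therefore satisfies
$$\sum f_t\le\frac{3\varepsilon s}x+\frac{32(h+\lambda)}\varepsilon\le\frac{3\varepsilon s}x+\frac\theta3.\tag{5}$$

*Step 2: abandonment.* At rung $\varepsilon$ we have $\mathbb E_t\xi_t\ge-4\varepsilon$ and $\mathbb E_t\xi_t^2\le8\varepsilon$. By Lemma A.1 with $\beta=1$, except with probability $e^{-\lambda}$, the first $s$ rounds of the stage satisfy $\sum\xi_t\ge-12\varepsilon s-\lambda$ for all $s$. Then $y\ge\varepsilon-\eta\lambda>\varepsilon/16$ throughout, so the stage does not end in abandonment.

*Step 3: growth of $y$.* Let $z_t=\eta(\xi_t+24\varepsilon)/y_t\ge-1/2$. Then $y_t/y_t^+=(1+z_t)^{-1}\le1-z_t+2z_t^2$, and $\mathbb E_tz_t=\eta g_t+24\eta\varepsilon/y_t$. Using $y_t\ge\varepsilon/16$ and $\varepsilon\le1/32$, we also get
$$2\mathbb E_tz_t^2\le\frac{4\eta^2}{y_t}\Big(2+\frac{(24\varepsilon)^2}{y_t}\Big)\le\frac{1160\eta^2}{y_t}\le\frac{12\eta\varepsilon}{y_t}.$$
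Let $x_t$ be the rung in round $t$. Since $y_t<4x_t$, it follows that
$$\mathbb E_t[y_t/y_t^+]\le\exp\big(-\eta(g_t+3\varepsilon/x_t)\big).$$
The product of the factors $(y_t/y_t^+)\exp(\eta(g_t+3\varepsilon/x_t))$ over active rounds is thus a nonnegative supermartingale. With probability at least $15/16$,
$$\eta\sum_t\Big(g_t+\frac{3\varepsilon}{x_t}\Big)\le\sum_{\rm stages}\log\frac{y_{\rm end}}x+\log16.\tag{6}$$

*Step 4: conclusion.* There are at most $T$ stages, and $e^{-\lambda}\le1/(32T)$. The exceptional events, including the failure of (4), have total probability at most $\frac1{32}+\frac1{16}+\frac3{32}+\frac1{16}=\frac14$.

Suppose that none of them occurs and that the trial does not succeed. It is then active in all of its rounds, and (5) and (6) give
$$\eta\sum_t(g_t+f_t)\le\sum_{\rm stages}\Big(\log\frac{y_{\rm end}}x+\frac13\Big)+\log16.$$
A demotion contributes at most $-\log16+\frac13\le-\log8$. Any other stage contributes at most $\log5+\frac13\le\log8$. After pairing as in (b), at most $\log_2(1/\varepsilon)\le\log_2T$ stages remain. The right-hand side is therefore at most $3\log T+\log16<3\lambda$, which contradicts (4). ∎

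## Appendix C. Regret analysis

### C.1. Proof of Proposition 2

Write $P=P_d(u)$, and let $\Gamma$ be the number of times that $u$ changes part. By (2), $\kappa\Gamma\le P$.

**Step 1: good blocks.** Divide $\{1,\dots,\tau\}$ greedily into maximal *segments* on which $u$ stays in one part $G_i$ and has path length at most $h_i$. At most $\Gamma+1$ segments end at time $\tau$ or at a change of part. For every other segment, the path length including the outgoing step exceeds $h_i$. Hence
$$\sum_{\rm segments}h_i\le4\kappa(\Gamma+1)+P\le4\kappa+5P.$$

On each segment, put $h=h_i$ and apply Lemma A.2 with
$$g_t=c_t(b_t)-c_t(u_t)-\varepsilon,\qquad\Theta=8\lambda M\theta_h,\qquad k=k_h.$$
Call each resulting block $B$ *good* for $(h,\nu_B,|B|)$, and label it $i_B=i$. This triple is a type, because $|B|\ge g(B)\ge\nu_B\theta_h$. Let $V$ be the sum of $\nu_B\theta_h$ over all good blocks. Summing over the segments gives
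$$V\ge\frac{\sum_tg_t}{48\lambda^2M}-O\big(\lambda(\kappa+P)/\varepsilon\big).\tag{7}$$

**Step 2: successes of one type.** Fix a type $(h,\nu,\omega)$. Let $\mathcal B$ be its set of good blocks and $N$ its number of successful trials.

For a complete block $B$, let $\sigma_{i,B}$ be the probability that a slot of this type succeeds in $B$ when it is assigned part $i$. Because the losses and the baseline are fixed, this number is independent of the past. It is also the same for exploring and exploiting slots. Proposition 1(c), with $p=1/(2\nu M)$, gives $\sigma_{i_B,B}\ge1/2$ for $B\in\mathcal B$.

Each update increases $\log q_i$ by at least $Z_i\log2-Y-1/T$, and always $1/(2Tk_h)\le q_i\le1$. The labels $i_B$ change at most $\Gamma$ times. Telescoping over each run of equal labels yields
$$\log2\sum_{B\in\mathcal B}Z_{i_B,B}\le\sum_BY_B+2\lambda(\Gamma+1).\tag{8}$$

Put $Q=\sum_B\sum_iq_{i,B}\sigma_{i,B}$, where $B$ ranges over complete blocks. The conditional mean of $Z_{i,B}$ is $(\nu/k_h)\sigma_{i,B}$. The fraction of exploiting slots that succeed in $B$ has conditional mean $\sum_iq_{i,B}\sigma_{i,B}$. Lemma A.1, applied block by block, shows that with high probability
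$$\sum_{B\in\mathcal B}Z_{i_B,B}\ge\frac{\nu|\mathcal B|}{4k_h}-O(\lambda),\qquad\sum_BY_B\le\frac{2\nu Q}{k_h}+O(\lambda),\qquad\frac N\nu\ge\frac Q2-O(\lambda).$$
Together with (8) and $\nu\le k_h$, these imply $N\ge\nu|\mathcal B|/24-O(\lambda k_h(\Gamma+1))$. Since $hk_h\le4\kappa$, we obtain
$$\theta_hN\ge\frac{\nu\theta_h|\mathcal B|}{24}-O\big(\lambda^2(\kappa+P)/\varepsilon\big).\tag{9}$$

**Step 3: the total gain.** A type starts at most $2\nu(\tau/\omega+1)$ trials. Since $\nu\theta_h\le\omega$ and $\nu h\le4\kappa$, their terms $3\varepsilon\theta_h$ in Proposition 1(b) sum to $O(\varepsilon\tau+\lambda\kappa)$. Summing Proposition 1(b) over all trials and using (9), we get
$$\sum_t\xi_t\ge\frac V{48}-O(\lambda^2M)\big(\varepsilon\tau+(\kappa+P)/\varepsilon\big),$$
where $\xi_t=0$ in unassigned rounds. By Proposition 1(a) and Azuma's inequality, with high probability
$$\sum_t[c_t(b_t)-c_t(a_t)]\ge\sum_t\xi_t-O(\sqrt{\lambda\tau}).$$
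Substituting (7) and rearranging gives (3). ∎

### C.2. Proof of Proposition 3

Let $F_j=\sum_{t\le\tau}[c_t(a^j_t)-c_t(u_t)]$. Condition on the whole sequence $(j_t)$ and on the seeds of the layers below $j$. Those layers receive no information from layer $j$, so layer $j$ faces a fixed sequence of rounds and a fixed baseline. By (3), with high probability,
$$\sum_{t:j_t=j}[c_t(a_t^j)-c_t(u_t)]\le(1-\gamma)\sum_{t:j_t=j}[c_t(a_t^{j-1})-c_t(u_t)]+\mathcal E.$$

All recommendations for round $t$ are determined before $j_t$ is drawn. By Azuma's inequality, the two sums are, with high probability, within $O(\sqrt{\lambda\tau})=O(\mathcal E)$ of $p_jF_j$ and $p_jF_{j-1}$ respectively. Hence
$$p_jF_j\le(1-\gamma)p_jF_{j-1}+O(\mathcal E).$$

Now $(1-\gamma)p_j=p_{j-1}$ for $j\ge2$, while $(1-\gamma)p_1\le p_0\le1/T$ and $F_0\le T$. By induction, $p_jF_j\le1+O(j\mathcal E)$ for all $j\ge0$. The regret incurred on the rounds of layer $j$ is at most $p_jF_j+O(\mathcal E)$. A union bound and a sum over $j$ finish the proof.

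In expectation the argument is the same, because the two sums have means exactly $p_j\mathbb EF_j$ and $p_j\mathbb EF_{j-1}$. ∎

### C.3. Proof of Proposition 4

Normalize $H=1$. By Propositions 2 and 3, there is a constant $C_0\ge32$ such that the stack has regret at most
$$C_0\lambda^{17}\big(\varepsilon\tau+(\kappa+P_d(u))/\varepsilon\big)$$
with probability at least $1-1/(16T^2)$. For $\varepsilon<1/T$, every policy satisfies this bound, since $\kappa\ge1$.

Given a target accuracy $\varepsilon'<1$, take the largest power of two $\varepsilon\le\varepsilon'/(C_0\lambda^{17})$. This gives (1) for $(K\kappa,Kd)$, with $K=2C_0^2\lambda^{34}$. For $\varepsilon'\ge1$, (1) is trivial. ∎

### C.4. Removing the accuracy parameter

**Proposition C.1.** *Suppose that $G$ has spread $H>0$ and is $(\kappa,d)$-trackable with $\kappa\ge H^2$. Then one policy satisfies, for all $u\in G^T$,*
$$\mathbb E[\mathrm{Reg}_u(T)]\le\lambda^{O(1)}\sqrt{(\kappa+P_d(u))T}.$$

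*Proof.* Normalize $H=1$. By Proposition 3, it suffices to obtain (3) in expectation, with $1/\gamma=\lambda^{O(1)}$ and an error of the stated order.

*The procedure.* Let $\varepsilon_0$ be the least power of two that is at least $\sqrt{\kappa/T}$, and put $\theta_\varepsilon=200\lambda\kappa/\varepsilon$. A type is now a pair $(\varepsilon,\omega)$ of powers of two with $\varepsilon_0\le\varepsilon\le1/32$ and $\theta_\varepsilon\le\omega\le T$. Let $M=\Theta(\lambda^2)$ bound their number.

Each round is independently assigned to at most one type, each being chosen with probability $1/M$. At the start of each block of length $\omega$, a type with $N$ earlier successes launches a trial of $G$ for that block with probability
$$\pi(N)=\min\Big\{1,\frac{\theta_\varepsilon(N+1)}{216\,\varepsilon T}\Big\}.$$
The trial uses parameters $\varepsilon$ and $h=\kappa$. The baseline is played in all rounds not given to a trial.

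*The gain of one type.* Let $N$ now be the type's final number of successes. There are at most $2T/\omega$ blocks, and the negative terms in Proposition 1(b) total at most $27\varepsilon\omega$ per launch. By Proposition 1(a), the type's expected gain over the baseline is at least
$$\tfrac12\theta_\varepsilon\mathbb EN-54\varepsilon T\,\mathbb E\pi(N)\ge\tfrac14\theta_\varepsilon(\mathbb EN-1).\tag{10}$$

Suppose that a set $\mathcal B$ of its blocks satisfies the hypothesis of Proposition 1(c). Let $\Phi(N)=\sum_{j<N}1/\pi(j)$. The value of $\Phi$ at the running number of successes never decreases, and it gains at least $1/2$ in expectation in each block of $\mathcal B$. Moreover, $\Phi(N)\le N+216\lambda\varepsilon T/\theta_\varepsilon$. Therefore
$$\theta_\varepsilon\mathbb EN\ge\tfrac12\theta_\varepsilon|\mathcal B|-216\lambda\varepsilon T.\tag{11}$$

*The benchmark.* Put $P=P_d(u)$, and let $\varepsilon_*$ be the least power of two that is at least $\sqrt{(\kappa+P)/T}$. If $\varepsilon_*>1/32$, the required inequality is trivial.

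Otherwise, cut $u$ greedily into at most $1+P/\kappa$ segments of path length at most $\kappa$. Apply Lemma A.2 to each of them with
$$g_t=c_t(b_t)-c_t(u_t)-\varepsilon_*,\qquad\Theta=4\lambda M\theta_{\varepsilon_*},\qquad k=\varepsilon_*/\varepsilon_0.$$
Each resulting block $B$ satisfies the hypothesis of Proposition 1(c) for the type $(\varepsilon_*/\nu_B,|B|)$. The sum $V=\sum_B\theta_{\varepsilon_*/\nu_B}$ obeys
$$V\ge\frac{\sum_tg_t}{24\lambda^2M}-(1+P/\kappa)\theta_{\varepsilon_*}.$$

Use (11) for the types with $\varepsilon\le\varepsilon_*$, and $\mathbb EN\ge0$ for the others. Every $\theta_\varepsilon$, as well as $(1+P/\kappa)\theta_{\varepsilon_*}$, is $O(\lambda\varepsilon_*T)$. By (10), the total expected gain is at least $V/8-O(\lambda M\varepsilon_*T)$. This proves (3) in expectation, with $\gamma=(192\lambda^2M)^{-1}$ and $\mathcal E=O(\lambda^3)\sqrt{(\kappa+P)T}$. ∎

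### C.5. Proof of Theorem 1

We may assume that $n_{\rm eff}>0$. Put
$$v(S)=\sum_{S'\prec S}R_{S'}^2\le n_{\rm eff}(S),\qquad w(S)=R_S^2+v(S).$$
A *family* $F$ is a set of sibling classes, identified with their union. Its *weight* is $w(F)=\sum_{S\in F}w(S)$. Summing the increments from the level of $F$ downwards and applying Cauchy–Schwarz shows that $F$ has a spread $H$ with
$$H^2\le L\max_{S\in F}w(S)\le Lw(F).\tag{12}$$
A non-leaf class $S$ can be regarded as the family of its children, which has weight $v(S)$.

Consider any recursive partition of $\mathcal A$ of depth at most $D$ whose terminal sets have spread zero. Terminal sets are $(0,0)$-trackable, and we give them $\hat\kappa=0$. For a set $G$ of spread $H$ that is split into $G_1,\dots,G_k$, put
$$\hat\kappa(G)=kH^2+\sum_i\hat\kappa(G_i).$$
Let $\hat d(a,a')$ be the value of $\hat\kappa$ at the last set containing both $a$ and $a'$. By Proposition 4 and induction, $\mathcal A$ is $(K^D\hat\kappa(\mathcal A),K^D\hat d)$-trackable. Proposition C.1 then gives
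$$\mathbb E[\mathrm{Reg}_u(T)]\le\lambda^{O(1)}K^{D/2}\sqrt{(\hat\kappa(\mathcal A)+P_{\hat d}(u))T}.\tag{13}$$
We use a different partition for each term in $\Lambda$.

**Shallow structures.** Classes with $v(S)=0$ are terminal. For any other class $S$, round $\max\{w(S'),v(S)/n\}$ up to the form $2^{-j}v(S)$ for each child $S'$. The rounded values sum to at most $4v(S)$, and at most $2\lambda$ of them are distinct.

Split $S$ into families of children with equal rounded values, and then split each family into its members. By (12), these two steps add at most $2\lambda Lv(S)+4Lv(S)\le4\lambda Lv(S)$ to $\hat\kappa$. Summing over $S$ and its descendants gives
$$\hat\kappa(S)\le4\lambda L^2v(S),\qquad\hat d(a,a')\le4\lambda L^2v(a\vee a').$$
With $D=2L$, (13) yields $\Lambda\le\lambda^{O(L)}$.

**Deep structures.** First ignore all increments whose range is below $\sqrt{n_{\rm eff}}/(LT)$. This changes the regret by at most $\sqrt{n_{\rm eff}}$. Every nonzero weight now lies between $n_{\rm eff}/(LT)^2$ and $n_{\rm eff}$.

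Let $\rho=2e^{\sqrt{\lambda\log\lambda}}$, and consider a family $F$ of weight $W>0$. Call a class in or below $F$ *heavy* if $v(S)>W/\rho$, and *light* otherwise. There are at most $\rho$ heavy classes per level, and the maximal light classes partition $F$. We group the latter as follows.

- A maximal light class with $w(S)>W/\rho$ forms a part on its own. It is either a leaf, hence terminal, or is regarded as a family of weight $v(S)\le W/\rho$.
- The other maximal light classes are packed greedily, within each set of siblings, into families of weight at most $2W/\rho$. All but one family per set of siblings have weight at least $W/\rho$.

This produces at most $\rho+(\rho L+1)\le3\rho L$ parts. Their weights are at most $2W/\rho$ each and sum to at most $W$. We recurse until the weight is zero, which takes $D=O(\sqrt{\lambda/\log\lambda})$ steps. By (12), $\hat\kappa(F)\le3\rho L^2DW$.

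If $a$ and $a'$ are separated when $F$ is split, then $a\vee a'$ is heavy or is the parent of $F$. In both cases $v(a\vee a')\ge W/\rho$, so
$$\hat d(a,a')\le3\rho^2L^2D\,v(a\vee a').$$
Now (13) yields $\Lambda\le Le^{O(\sqrt{\lambda\log\lambda})}$. ∎

### C.6. Proof of Corollary 1

Let $L=\lceil\log_2n\rceil+1$, and draw $s$ uniformly from $\{0,\dots,2^{L-1}-1\}$. Partition the arms at level $\ell$ according to $\lfloor(a-1+s)/2^{L-\ell}\rfloor$, and use the ranges of Example 1.

For $i<L$, the intervals of length $2^i$ separate $a$ and $a'$ with probability at most $|a-a'|/2^i$. If $i$ is the largest such index at which they are separated, then $|a\vee a'|\le2^{i+1}$. The expected price of a switch is therefore at most $2L|a-a'|$. Apply Theorem 1 for each $s$, followed by Jensen's inequality. ∎

## Appendix D. Lower bounds

*Proof of Theorem 2.* Write $R_j$ for the range at level $j$. Choose $j>\ell$ with $R_j\sqrt{n_j/n_\ell}\ge\sqrt{e_\ell}/L$, and set all increments outside level $j$ to zero. Up to the scale factor $R_j$, this leaves an ordinary bandit with $k=n_\ell$ groups of $m=n_j/n_\ell\ge2$ arms. We use $\Gamma$ epochs of length $\tau=\lfloor T/\Gamma\rfloor\ge km$, with zero losses in any remaining rounds.

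**Part (a).** By [2, Theorem 5.1], there is a distribution on $m$-armed loss sequences of length $\tau$ under which every policy has expected regret at least $\frac1{20}\min\{\sqrt{m\tau},\tau\}$ against the best arm. Use an independent copy of it in the first group in each epoch. Give all other arms loss $1$, so that playing them brings neither information nor savings.

The benchmark that follows the best arm of the first group in each epoch lies in $\mathcal U_{\ell,\Gamma}$. Some realization of the losses therefore forces regret
$$\Omega(R_j\Gamma\sqrt{m\tau})=\Omega(\sqrt{\Gamma e_\ell T}/L).$$
The case $\ell=0$, $\Gamma=1$ gives $\Omega(\sqrt{n_{\rm eff}T}/L)$ against a constant benchmark, which belongs to every $\mathcal U_{\ell,\Gamma}$. Taking the larger of the two bounds proves (a).

**Part (b).** Put $N_0=\lceil16\tau/(km)\rceil\le17\tau/(km)$ and $\Delta=1/(200\sqrt{N_0})$. For each epoch and each group $i$, draw an arm $a_i^*$ of that group uniformly and independently. Losses are independent Bernoulli variables of mean $1/2$, except that $a_i^*$ has mean $1/2-\Delta$ as long as it has been played fewer than $N_0$ times in the epoch.

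Fix an epoch and condition on the earlier ones. Let $N_a$ be the number of plays of $a$ in this epoch, and put $\phi_a=\min\{1,N_a/N_0\}$. Let $\mathbb P$ be the joint law of the planted arms and the learner's history. Let $\mathbb P_i$ be the same law when $a_i^*$ is drawn but never favored. The chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\le4N_0\Delta^2.$$
By Pinsker's inequality, the two laws are within $\zeta=\sqrt2/200$ in total variation.

Under $\mathbb P_i$, the arm $a_i^*$ is independent of the history. Passing to $\mathbb P_i$ and back, we obtain
$$\mathbb E\phi_{a_i^*}\le\frac1m\sum_{a\text{ in group }i}\mathbb E\phi_a+2\zeta,\qquad\text{and hence}\qquad\sum_i\mathbb E\phi_{a_i^*}\le\frac\tau{mN_0}+2\zeta k.$$

Relative to a total loss of $\tau/2$, the learner's expected saving is
$$\Delta N_0\sum_i\mathbb E\phi_{a_i^*}\le\Delta\tau\,\frac{1+34\zeta}m\le\Delta\tau\Big(\frac12+17\zeta\Big).$$
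The arm $a_i^*$ is favored throughout the epoch unless $\phi_{a_i^*}=1$. For a uniformly random group $i$, its expected saving is therefore at least $\Delta\tau(1-\frac1{16}-2\zeta)$. The difference between the two savings is at least $\Delta\tau/4=\Omega(\sqrt{km\tau})$.

Let the benchmark follow the planted arms of one uniformly random group, the same in all epochs. The expected regret against it is
$$\Omega(R_j\Gamma\sqrt{km\tau})=\Omega(\sqrt{n_\ell\Gamma e_\ell T}/L).$$
By averaging, some choice of the group and of all planted arms attains this bound. That choice fixes a benchmark in $\mathcal U_{\ell,\Gamma}$ before play begins. ∎
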